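# On the sum of first-order sensitivity indices under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order sensitivity indices of dependent inputs can add up to more than one. We determine how large this sum can be for $d$ inputs whose correlation matrix has norm at most $\lambda$. For inputs uniformly distributed on a convex body, the worst case over all square-integrable models, with one or several outputs, is $\min(d,\lambda d^{2/3})$ up to a factor $O(\log^2 d)$. For log-concave inputs and models whose deviations are bounded by a fixed multiple (at least $\sqrt3$) of their standard deviation, it is $\sqrt{\lambda d}$ up to a factor $O(\sqrt{\log d})$. In the latter setting, the worst-case mean index of the subsets of $k$ inputs is $\min(1,k\sqrt{\lambda/d})$ up to a factor $d^{o(1)}$, for every $k$. The upper bounds rely on dependency models built from optimal transport. Explicit polytopes give the lower bounds.

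## 1. Introduction

Variance-based sensitivity analysis reads the first-order index $S_j$ of an input $X_j$ as a share of the output variance [1, 2]. This reading rests on the inequality $\sum_jS_j\le1$, which holds for independent inputs. Constraints destroy independence, and several methods now compute the indices of dependent or constrained inputs [3, 4, 5]. Lamboni [6] obtains the indices of every subset of such inputs by means of dependency models (DMs). He closes with the observation that the first-order indices may sum to more than one. This leaves the question of how many times the same variance can be counted, and whether the correlations give any warning of it.

Let $\lambda$ be the largest eigenvalue of the correlation matrix. Some linear model always has $\sum_jS_j\ge\lambda$, and for Gaussian inputs no model exceeds $\lambda$ [7]. Related inequalities are known for spheres and under coupling conditions [8, 9], and for smooth, strongly log-concave densities in terms of a Hessian condition number [10, 11]. That number is infinite under a hard constraint. For convex bodies, the spectral gap estimates of [12] bound the sum of the total indices of [3] from below. To our knowledge, no bound $\sum_jS_j=o(d)$ was available for general convex bodies, even with uncorrelated inputs.

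Our first contribution is the order of the worst case for convex bodies, which is $d^{2/3}$ when $\lambda=1$. It is reached by indicators of rare events. Our second contribution concerns models that are bounded relative to their standard deviation. For all log-concave inputs, the *squares* of their indices sum to $O(\lambda\log d)$. We also find their worst-case mean index over the subsets of any given size. Table 1 summarizes the results for single inputs.

| Inputs | Models | Worst case of $\sum_jS_j$ |
|---|---|---|
| Independent | all | $1$ |
| Gaussian [7] | all | $\lambda$ |
| Log-concave | bounded, as in (A4) | $\sqrt{\lambda d}$, up to $O(\sqrt{\log d})$ |
| Uniform on a convex body | all | $\min(d,\lambda d^{2/3})$, up to $O(\log^2d)$ |
| Log-concave | all | $d$, even for $\lambda=1$ |

*Table 1. The last three rows are proved in this paper.*

Several ideas come from convex geometry. We use McCann's interpolation [13], the variance inequality of Barthe and Klartag [14], Klartag's Poincaré bound [15] and the slicing theorem [16]. Lemma 2 is in the spirit of Eldan and Klartag's stability estimates [17]. The noisy observation in Appendix H comes from stochastic localization [18, 19].

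Section 2 constructs the DMs, and Section 3 applies them to additive functions. Section 4 gives the upper bounds on the indices, Section 5 gives the matching examples, and Section 6 concludes.

## General notation

Let $\mathbf X=(X_1,\dots,X_d)$ with $d\ge3$, and let $L=\log d$. We write $\mathbf X_u$ and $\mathbf X_{\sim u}$ for the subvectors indexed by $u$ and by its complement. Unless stated otherwise, the inputs are *standardized*: $\mathbb EX_j=0$ and $\mathbb V[X_j]=1$. Their correlation matrix is $R$, and $\lambda\in[1,d]$ is its norm. The density of $X_j$ is $p_j=e^{-w_j}$.

The Euclidean norm is $|\cdot|$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We write $\mathcal W_2$ for the quadratic Wasserstein distance and $\preceq$ for the Loewner order. The letters $c,C$ denote positive universal constants that may change from line to line.

For a model $f:\mathbb R^d\to\mathbb R^n$, put
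$$f_u=\mathbb E[f(\mathbf X)\mid\mathbf X_u]-\mathbb Ef(\mathbf X),\qquad \Sigma_u=\mathbb V[f_u],\qquad\Sigma=\mathbb V[f(\mathbf X)],\qquad S_u=\frac{\operatorname{Tr}\Sigma_u}{\operatorname{Tr}\Sigma}.$$
Thus $S_u$ is the first-order index $dGSI_u^{1,M}$ of [6].

## 2. Dependency models of log-concave inputs

### 2.1. Assumption and known inequalities

**(A1)** The vector $\mathbf X$ has a density $e^{-U}$ with $U:\mathbb R^d\to(-\infty,\infty]$ convex.

This covers independent uniform, Gaussian or exponential inputs conditioned on any convex set of positive probability. Marginal and conditional laws remain log-concave. The *Poincaré constant* $\kappa$ is the least number such that $\mathbb V[\phi(\mathbf X)]\le\kappa\|\nabla\phi(\mathbf X)\|_2^2$ for all smooth $\phi$. Note that $\kappa\ge\lambda$. We use the following results.

**(F1)** A standardized log-concave density on $\mathbb R$ satisfies $p\le1$, $p\ge1/16$ on $[-1/9,1/9]$, and $p(t)\le Ce^{-c|t|}$ [20]. A centered log-concave density $\rho$ on $\mathbb R^2$ satisfies $\sup\rho\le e^2\rho(0)$ [21].

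**(F2)** We have $\kappa\le C\lambda L$ [15]. If $\nabla^2U\succeq\sigma^{-2}I$, then $\kappa\le\sigma^2$, whether or not $\mathbf X$ is standardized [22].

**(F3)** A log-concave density on $\mathbb R^k$ with covariance $\Omega$ is at most $C^k(\det\Omega)^{-1/2}$ [16].

**(F4)** Let $\mu$ be the law of $\mathbf X$. Every 1-Lipschitz $\varphi$ satisfies $\mu(|\varphi-\mathbb E\varphi|>x)\le Ce^{-cx/\sqrt\kappa}$ [23]. Every probability measure $\nu\le H\mu$ satisfies $\mathcal W_2(\nu,\mu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}\le2\sqrt{\kappa H}$ [24].

**(F5)** If $g$ is $C^1$ with bounded gradient and $\mathbb E\nabla g(\mathbf X)=0$, then $\mathbb V[g(\mathbf X)]\le\sum_j\|\partial_jg\|_{-1}^2$ [14]. Here $\|h\|_{-1}=\sup\{\mathbb E[h\phi]:\phi\in C_c^\infty,\ \|\nabla\phi\|_2\le1\}$.

Call $\mathbf X$ *regular* if $U$ is $C^2$ and its Hessian lies between two positive multiples of $I$. Regularity passes to marginal and conditional laws. **Throughout Sections 2 and 3, $\mathbf X$ is regular.** No constant depends on the two Hessian bounds, and Appendix G removes this restriction.

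### 2.2. Dependency functions based on optimal transport

Split a regular vector, not necessarily standardized, into two subvectors with values $(t,y)$. Let $p=e^{-w}$ be the density of the first, and let $\mu_t$ be the conditional law of the second.

Let $T$ be the optimal transport map from $\mu_t$ to $\mu_{t'}$. By the theorems of Brenier and Caffarelli, it is a $C^1$ diffeomorphism and the gradient of a convex function [25]. For fixed $t'$, the function $r(t,z)=T^{-1}(z)$ with innovation $Z\sim\mu_{t'}$ is a DM.

For $Y\sim\mu_t$ and $s\in[0,1]$, set $t_s=(1-s)t+st'$ and
$$V_s=(1-s)(t,Y)+s(t',T(Y)),\qquad J_s=\frac{\det((1-s)I+s\nabla T(Y))}{(\det\nabla T(Y))^s}.$$
For a function $\phi$, put $\Gamma_\phi(t)=\int\phi(t,y)e^{-U(t,y)}dy$. The first lemma is McCann's argument [13].

**Lemma 1.** *We have $J_s\ge1$. If $\nabla^2U\succeq\alpha I$ with $\alpha\ge0$, then for every measurable $\phi\ge0$,*
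$$\Gamma_\phi(t_s)\ge p(t)^{1-s}p(t')^s\,\mathbb E\Big[\phi(V_s)J_s\,e^{\alpha s(1-s)|V_1-V_0|^2/2}\Big].\tag{1}$$

*Proof.* See Appendix A. ∎

The next lemma bounds how far a change in one input moves all the others.

**Lemma 2.** *Use the splitting $(X_i,\mathbf X_{\sim i})$.*

*(i) If $t'=\pm1/9$ and $|t-t'|\ge1/18$, then $\|V_1-V_0\|_2\le C\sqrt\kappa\,p_i(t)^{-1/3}$.*

*(ii) For every $t$ and every 1-Lipschitz $\varphi$,*
$$\mathbb E\big[(\varphi(\mathbf X)-\mathbb E\varphi(\mathbf X))^2\mid X_i=t\big]\le C\kappa(1+w_i(t))^2.$$

*Proof.* See Appendix B. ∎

### 2.3. Conditional distributions of pairs of inputs

Write $j\sim i$ when $R_{ij}^2>1/2$. Since $\sum_jR_{ij}^2\le\lambda$, there are at most $2\lambda$ such $j$ for each $i$. For $j\ne i$, let $A_{ij}(t)$ be the maximum of the conditional density of $X_j$ given $X_i=t$. Lemma 3 limits the number of inputs that one value of $X_i$ can confine to short intervals.

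**Lemma 3.** *There is a universal $a_0$ such that, for all $i$, $t$ and $a\ge a_0$,*
$$\#\{j\not\sim i:A_{ij}(t)\ge a\}\le C\lambda\min\Big\{1+w_i(t),\ \frac{1+|t\,w_i'(t)|}{a}\Big\}.$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *For $i\ne j$ and $t,x>0$,*
$$t\,p_i(t)\,\mathbb P(X_j\ge x\mid X_i=t)\le x\,p_j(x)+4\,\mathbb P(X_j\ge x).$$

*Proof.* See Appendix D. ∎

## 3. Additive functions of dependent variables

Bounds on sums of first-order indices are dual to variance bounds for additive functions. The summands are arbitrary measurable functions, so the Poincaré inequality does not apply to them directly.

**Proposition 1.** *In every dimension, the following hold.*

*(i) For bounded measurable $g_j:\mathbb R\to\mathbb R$, we have $\mathbb V\big[\sum_jg_j(X_j)\big]\le C\kappa\sum_j\|g_j\|_\infty^2$.*

*(ii) For every square-integrable model, $\sum_j\|f_j\|_1^2\le C\kappa\operatorname{Tr}\Sigma$.*

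*Proof.* See Appendix E. ∎

Replacing the supremum norms by $L^2$ norms requires control of arbitrarily rare events.

**Proposition 2.** *Let $1\le r\le d$, and let the $g_j$ be bounded measurable functions vanishing outside $[-r,r]$. Then*
$$\mathbb V\Big[\sum_jg_j(X_j)\Big]\le C\lambda(d^{2/3}+r)L^2\sum_j\|g_j(X_j)\|_2^2.$$

*Proof.* See Appendix F. ∎

## 4. Bounds on dependent generalized sensitivity indices

Regularity is no longer assumed. We consider three further assumptions.

**(A2)** $0<\operatorname{Tr}\Sigma<\infty$.

**(A3)** $\mathbf X^TR^{-1}\mathbf X\le D^2$ almost surely, for some $D\ge d+1$.

**(A4)** $|f(\mathbf X)-\mathbb Ef(\mathbf X)|\le B\sqrt{\operatorname{Tr}\Sigma}$ almost surely.

Every uniform distribution on a convex body satisfies (A1), and satisfies (A3) with $D=d+1$ [26, Theorem 4.1].

### 4.1. Square-integrable models

**Theorem 1.** *Under (A1)–(A3),*
$$\sum_{j=1}^d\Sigma_j\preceq C\lambda D^{2/3}(\log d)^2\,\Sigma.$$
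*In particular, if $\mathbf X$ is uniform on a convex body, then every model satisfying (A2) has*
$$\sum_{j=1}^dS_j\le C\lambda\,d^{2/3}(\log d)^2.$$

*Proof.* See Appendix G. ∎

### 4.2. Bounded models

**Theorem 2.** *Under (A1)–(A2), we have $\sum_j\|f_j\|_1^2\le C\lambda(\log d)\operatorname{Tr}\Sigma$. If (A4) also holds, then*
$$\sum_{j=1}^dS_j^2\le CB^2\lambda\log d,\qquad\sum_{j=1}^dS_j\le CB\sqrt{\lambda d\log d}.$$

*Proof.* See Appendix G. ∎

Thus at most $CB^2\lambda\varepsilon^{-2}\log d$ inputs have an index above $\varepsilon$. The logarithm comes only from (F2), so any improvement of that bound carries over.

For Cramér–von Mises indices, no boundedness of the model is needed.

**Corollary 1.** *Assume (A1), and let the scalar output $f(\mathbf X)$ have a continuous distribution function $F$. The indices*
$$S_j^{\rm CvM}=6\int\mathbb V\big[\mathbb P(f(\mathbf X)\le y\mid X_j)\big]\,dF(y)$$
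*satisfy $\sum_j(S_j^{\rm CvM})^2\le C\lambda\log d$.*

*Proof.* The integrand is at most $\|\mathbb P(f(\mathbf X)\le y\mid X_j)-F(y)\|_1$. Apply Jensen's inequality in $y$, and then Theorem 2 to each indicator $\mathbf 1_{\{f\le y\}}$. ∎

### 4.3. Subsets of inputs

For independent inputs, the mean index of the subsets of size $k$ is at most $k/d$. The counterpart for log-concave inputs is as follows.

**Theorem 3.** *Under (A1), (A2) and (A4), for every $1\le k\le d$,*
$$\binom dk^{-1}\sum_{|u|=k}S_u\le B^2e^{C\sqrt{\log d}}\;k\sqrt{\lambda/d}.$$

*Proof.* See Appendix H. ∎

## 5. Analytical results

Both examples use a vector $b$ that is uniform on $H_k=\{b\in[-1,1]^k:\sum_jb_j=0\}$, with $k\ge2$. It is centered. With $v=\mathbb V[b_1]$, symmetry gives $\mathbb E[b_ib_j]=-v/(k-1)$ for $i\ne j$.

Given $b_1+b_2=m$, the variable $b_1$ is uniform on an interval of length $2-|m|$ centered at $m/2$. Hence
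$$1\ge v=\mathbb E\big[m^2/4+(2-|m|)^2/12\big]\ge1/4.$$
We leave the inputs below unstandardized, which does not affect the indices.

### 5.1. Linear function on a prism ($n=1$)

**Proposition 3.** *Let $d\ge250$ and $1\le\lambda_0\le d$. There are inputs, uniform on a convex polytope and with $\lambda\le\lambda_0$, for which $f(\mathbf X)=\sum_jX_j$ satisfies (A4) with $B=\sqrt3$, and*
$$S_u\ge c\min\big(1,|u|\sqrt{\lambda_0/d}\big)\quad\text{for every subset }u.$$

*Proof.* Take $b$ uniform on $H_d$ and an independent $\xi$ uniform on $[-1,1]$. Put
$$X_j=b_j+a\xi,\qquad a=\sqrt{3\lambda_0v/(d-1)}\le2.$$
Then $\mathbf X$ is uniform on a prism, and $\lambda=\lambda_0d/(d-1+\lambda_0)\le\lambda_0$. The model is proportional to $\xi$.

Let $q_m$ be the density of a sum of $m$ independent uniform variables on $[-1,1]$. The densities of $b_1$ and $(b_1,b_2)$ are $q_{d-1}(x)/(2q_d(0))$ and $q_{d-2}(x+y)/(4q_d(0))$. By (F1), the first lies in $[c,C]$ on $[-1,1]$, and the second is at most $C$. The second moment method therefore gives
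$$\mathbb P\big(\max_{j\in u}b_j\ge1-a/4\big)\ge c\min(1,|u|a).$$
If also $\xi\ge3/4$, then $\max_{j\in u}X_j\ge1+a/2$. This last event depends only on $\mathbf X_u$ and forces $\xi\ge1/2$. Hence $S_u=3\|\mathbb E[\xi\mid\mathbf X_u]\|_2^2\ge c\min(1,|u|a)$. ∎

This matches Theorems 2 and 3. In particular, even uncorrelated inputs can have $\sum_jS_j\ge c\sqrt d$ for the model that adds them up.

### 5.2. Failure indicator on a wedge ($n=1$)

**Proposition 4.** *Let $1\le\lambda_0\le d$ and $D\ge d+1$. There are inputs satisfying (A1) and (A3), with $\lambda\le\lambda_0$, and an indicator model such that*
$$\sum_jS_j\ge c\min(d,\lambda_0D^{2/3}).$$
*For $D=d+1$, the inputs are uniform on a convex polytope. Under (A1) alone, the sum can be arbitrarily close to $d$ for uncorrelated inputs.*

*Proof.* Fix integers $N\ge k\ge2$. Let $\xi$ have density proportional to $x^{k-1}(1+x)^{N-k}$ on $[0,1]$. Take $b$ uniform on $H_k$ and $\eta_{k+1},\dots,\eta_N$ uniform on $[-1,1]$, with all these variables independent. Put
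$$X_j=\xi(a+b_j)\ \ (j\le k),\qquad X_j=(1+\xi)\eta_j\ \ (j>k),\qquad a=\Big(\frac{v\,\mathbb E\xi^2}{(k-1)\mathbb V[\xi]}\Big)^{1/2}.$$
This vector is the image, under a linear bijection, of the uniform law on the polytope
$$\{(x,z,y):0\le x\le1,\ z\in xH_k,\ \|y\|_\infty\le1+x\}.$$
The choice of $a$ makes its coordinates uncorrelated.

The log-density of $\xi$ has derivative at least $(N-1)/2$. Comparison with the uniform and exponential laws gives $\mathbb E\xi^2\ge1/3$ and $\mathbb V[\xi]\le\mathbb E(1-\xi)^2\le8/(N-1)^2$. Thus $a\ge(N-1)/(10\sqrt k)$.

Assume $N-1>20k^{3/2}$, and let $f=\mathbf 1_{\{\xi\le\varepsilon\}}$, where $\xi=\sum_{j\le k}X_j/(ka)$. For $j\le k$,
$$\Big\{\xi\le\varepsilon\tfrac{a-1}{a+1}\Big\}\subseteq\{X_j\le\varepsilon(a-1)\}\subseteq\{\xi\le\varepsilon\}.$$
So $\mathbb E[f\mid X_j]=1$ on the middle event. Since $\mathbb P(\xi\le\varepsilon)$ is asymptotically proportional to $\varepsilon^k$,
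$$\liminf_{\varepsilon\to0}S_j\ge\Big(\frac{a-1}{a+1}\Big)^k\ge1-\frac{20k^{3/2}}{N-1}.\tag{2}$$
Taking $k=d$, keeping the first $d$ coordinates and letting $N\to\infty$ proves the last assertion.

For the first assertion, put $d'=\lfloor D\rfloor-1$, $N=\lceil d'/2\rceil$ and $k=\min(\lfloor d/2\rfloor,\lfloor c_1D^{2/3}\rfloor)$, with $c_1$ a small constant. If $k<2$, then $d$ is bounded, and the indicator of half a cube suffices. Otherwise (2) lets us fix $\varepsilon$ such that $S_j\ge1/2$ for all $j\le k$.

Let $m=\min(\lfloor\lambda_0\rfloor,\lfloor d/(2k)\rfloor)$. For each $j\le k$, append $m-1$ inputs $X_j+\delta\eta$, each with a fresh uniform $\eta$ on $[-1,1]$. For small $\delta$, the event $\{X_j+\delta\eta\le\varepsilon(a-1)-\delta\}$ shows in the same way that their indices are at least $1/3$. Append independent uniform inputs until the dimension is $d'$.

The resulting vector is uniform on a convex polytope, so it satisfies the inequality in (A3) with radius $d'+1\le D$. Its correlation matrix has blocks of size at most $m$, so its norm is at most $\lambda_0$. Both bounds pass to subvectors. Keep $d$ coordinates that include the $mk$ influential ones. Then $\sum_jS_j\ge mk/3$, as required. When $D=d+1$, no coordinate is discarded. ∎

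## 6. Conclusion

For uniform inputs under convex constraints, the sum of the first-order indices exceeds its Gaussian bound $\lambda$ by at most a factor $d^{2/3}$, up to logarithms, and this exponent is optimal. For bounded models and log-concave inputs, the squared indices obey a nearly dimension-free bound. In that setting, a random subset needs about $\sqrt{d/\lambda}$ inputs, up to a factor $d^{o(1)}$, before it can explain a fixed share of the variance. We have not determined the exact logarithmic factors, nor treated subsets of two or more inputs for models that violate (A4).

## Appendix A. Proof of Lemma 1

The concavity of $\log\det$ gives $J_s\ge1$. The density $q_t$ of $\mu_t$ satisfies $q_t=(q_{t'}\circ T)\det\nabla T$. By the convexity of $U$, when $Y=y$,
$$e^{-U(V_s)}\ge p(t)^{1-s}p(t')^s\,q_t(y)\,(\det\nabla T(y))^{-s}\,e^{\alpha s(1-s)|V_1-V_0|^2/2}.$$
The injective change of variables $y\mapsto(1-s)y+sT(y)$ in $\Gamma_\phi(t_s)$ now gives (1). ∎

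## Appendix B. Proof of Lemma 2

Write $p=p_i$. Let $\nu_I$ be the law of $V_s$ when $s$ is uniform on an interval $I$ and independent of $Y$. Integrating (1) over $I$ and using (F1) gives
$$\nu_I\le\frac{C}{|I|}\,\max_{s\in I}p(t)^{s-1}\;\mu.\tag{3}$$

(i) Put $\nu_-=\nu_{[1/3,1/2]}$ and $\nu_+=\nu_{[1/2,2/3]}$. By (3) and (F4),
$$\delta:=\mathcal W_2(\nu_-,\nu_+)\le C\sqrt\kappa\,p(t)^{-1/3}.$$
Let $\Delta=T(Y)-Y$ and $M=(Y+T(Y))/2$. We show that $\|\Delta\|_2\le11\delta$.

The map $y\mapsto(y+T(y))/2$ is the gradient of a function $\Xi$ with $\nabla^2\Xi\succeq I/2$. Its Legendre transform satisfies $0\preceq\nabla^2\Xi^*\preceq2I$. Therefore $\psi(z)=|z|^2-2\Xi^*(z)$ has a 2-Lipschitz gradient, and $\nabla\psi(M)=\Delta$. For $0\le h\le1/6$, Taylor's formula gives
$$\psi(M+h\Delta)-\psi(M-h\Delta)\ge2h(1-h)|\Delta|^2,\qquad|\nabla\psi(M-h\Delta)|\le\tfrac43|\Delta|.$$
View $\psi$ as a function on $\mathbb R^d$ that ignores the coordinate $i$. Average over $h$ for a lower bound, and use an optimal coupling of $\nu_-$ and $\nu_+$ for an upper bound:
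$$\tfrac17\|\Delta\|_2^2\le\int\psi\,d(\nu_+-\nu_-)\le\tfrac43\|\Delta\|_2\,\delta+\delta^2.$$
Hence $\|\Delta\|_2\le11\delta$. Finally, (F1) gives $|t-t'|\le Cp(t)^{-1/3}$.

(ii) Choose $t'=\pm1/9$ with $|t-t'|\ge1/9$, and take $I=[0,p(t)]$. Then $\nu_I\le Cp(t)^{-2}\mu$. Integrating the tail bound of (F4) shows that $\varphi-\mathbb E\varphi(\mathbf X)$ has norm at most $C\sqrt\kappa(1+w_i(t))$ in $L^2(\nu_I)$.

By (i), $\|V_s-V_0\|_2\le C\sqrt\kappa$ for $s\in I$. Since $V_0$ has the law of $\mathbf X$ given $X_i=t$, the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal J$ be the set to be counted, and assume it is nonempty. Starting from $X_i$, select inputs from $\mathcal J$ one at a time. Continue as long as one of them has squared $L^2$ distance at least $1/2$ from the span of $X_i$ and those already selected. Suppose $k$ are selected. Then $k\ge1$, because $j\not\sim i$ on $\mathcal J$.

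Every input of $\mathcal J$ has squared projection above $1/2$ on the final span. These squared projections sum to at most $\lambda(k+1)$. Hence
$$|\mathcal J|\le2\lambda(k+1)\le4\lambda k.\tag{4}$$

Apply Section 2.2 with $t'=0$ to the vector formed by $X_i$ and the selected inputs. Its covariance has determinant at least $2^{-k}$. By (F3) and (F1), the density of $\mu_0$ is at most $C^k$, so its differential entropy satisfies $h(\mu_0)\ge-k\log C$.

By (F1), each coordinate of $\mu_t$ has standard deviation at most $1/a$. Thus $h(\mu_t)\le k\log(\sqrt{2\pi e}/a)$. Consequently $\zeta=k^{-1}\log\det\nabla T(Y)$ satisfies
$$\mathbb E\zeta=\frac{h(\mu_0)-h(\mu_t)}{k}\ge\log(a/C_1)$$
for a universal $C_1$.

Set $a_0=20C_1$ and $s=10C_1/a\le1/2$. The function $\chi(z)=\log(1-s+se^z)-sz$ is convex, and it increases on $[0,\infty)$. Minkowski's determinant inequality gives $\log J_s\ge k\chi(\zeta)$. By Jensen's inequality,
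$$\log\mathbb EJ_s\ge k\chi(\log(10/s))\ge k\big(\log10-s\log(10/s)\big)\ge k/2.$$
Now (1) with $\phi=1$ yields
$$k/2\le(1-s)w_i(t)+s\,w_i(0)-w_i((1-s)t).$$
Since $w_i\ge0$, the right side is at most $w_i(t)+\log16$. By convexity it is also at most $s(|t\,w_i'(t)|+\log16)$. Combine these two bounds with (4). ∎

## Appendix D. Proof of Lemma 4

Let $\rho=e^{-V}$ be the density of $(X_i,X_j)$. Convexity and (F1) give $z\cdot\nabla V(z)\ge V(z)-V(0)\ge-2$. Hence $\operatorname{div}(z\rho(z))\le4\rho(z)$. Integrating over $\{z_1\le t,\ z_2\ge x\}$ gives
$$t\int_x^\infty\rho(t,z_2)\,dz_2-x\int_{-\infty}^t\rho(z_1,x)\,dz_1\le4\,\mathbb P(X_j\ge x).$$
The second integral is at most $p_j(x)$. ∎

## Appendix E. Proof of Proposition 1

The case of one input is trivial. Otherwise use the splitting $(X_i,\mathbf X_{\sim i})$. We first show that, for every bounded $C^1$ function $\phi$ with bounded gradient,
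$$\int|\Gamma_\phi'|\le C\big(\|\phi\|_1+\sqrt\kappa\,\|\nabla\phi\|_2\big).\tag{5}$$
We may assume $\phi\ge0$: write $\phi$ as the difference of the two functions $(\sqrt{\phi^2+\varepsilon^2}\pm\phi)/2$, and let $\varepsilon\to0$.

Take $t\ge-1/18$ and $t'=-1/9$. In (1), put $\alpha=0$ and replace $J_s$ by $1$. Equality holds at $s=0$, so differentiation there gives
$$(t-t')\Gamma_\phi'(t)\le\Gamma_\phi(t)\log\frac{p_i(t)}{p_i(t')}+p_i(t)\,\|\nabla\phi(V_0)\|_2\,\|V_1-V_0\|_2.$$
The logarithm is at most $\log16$. By Lemma 2(i), the Cauchy–Schwarz inequality and $\int p_i^{1/3}\le C$, the integral $\int_{-1/18}^\infty(\Gamma_\phi')_+$ is bounded by the right side of (5).

Some $t_1\in[-1/18,0]$ has $\Gamma_\phi(t_1)\le18\|\phi\|_1$. Since $\Gamma_\phi\ge0$,
$$\int_{t_1}^\infty|\Gamma_\phi'|\le\Gamma_\phi(t_1)+2\int_{t_1}^\infty(\Gamma_\phi')_+.$$
The negative half-line is symmetric, and (5) follows.

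(i) By approximation, assume $g_j\in C_c^\infty$. Put $a_j=\mathbb Eg_j'(X_j)=-\int g_jp_j'$, so that $|a_j|\le2\|g_j\|_\infty$. For $\phi\in C_c^\infty$, integration by parts, (5) and the Poincaré inequality give
$$\mathbb E[(g_j'(X_j)-a_j)\phi]=-\int g_j\,\Gamma_{\phi-\mathbb E\phi}'\le C\sqrt\kappa\,\|g_j\|_\infty\|\nabla\phi\|_2.$$
By (F5), $\sum_j(g_j(X_j)-a_jX_j)$ has variance at most $C\kappa\sum_j\|g_j\|_\infty^2$. The linear part has variance at most $\kappa\sum_ja_j^2$.

(ii) Let $n=1$, and put $g_j=\|f_j\|_1\operatorname{sign}(f_j)$. By (i),
$$\sum_j\|f_j\|_1^2=\operatorname{Cov}\Big(f,\sum_jg_j\Big)\le\Big(C\kappa\,\mathbb V[f]\sum_j\|f_j\|_1^2\Big)^{1/2}.$$
For general $n$, apply this to $G\cdot f$ with a standard Gaussian vector $G$. Average over $G$, using Jensen's inequality and $\mathbb E|G\cdot z|=\sqrt{2/\pi}\,|z|$. ∎

## Appendix F. Proof of Proposition 2

The inequality always holds with the constant $d$, so we may assume that $d$ is large. Put $\gamma_j=\|g_j(X_j)\|_2$ and $\tau=d^{-1/3}$. Split $g_j$ into its restrictions to three sets:

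1. $\{|g_j|\le d^{1/3}\gamma_j\}$;
2. $B_j=\{|g_j|>d^{1/3}\gamma_j,\ p_j\ge\tau\}$;
3. the remaining points, at which $p_j<\tau$.

It suffices to treat each family of restrictions separately. We keep the name $g_j$ for them.

**First family.** Proposition 1 bounds the variance by $C\kappa d^{2/3}\sum_j\gamma_j^2$.

**Second family.** The set $B_j$ has probability at most $d^{-2/3}$, and hence Lebesgue measure at most $d^{-1/3}$. For $t\in B_i$ we have $w_i(t)\le L$. Lemma 3 with $a=a_0$ gives
$$\sum_j\mathbb P(X_j\in B_j\mid X_i=t)\le2\lambda+C\lambda L+a_0d^{2/3}.$$
The required bound follows from $(\sum_ig_i)^2\le(\sum_ig_i^2)\sum_j\mathbf 1_{B_j}(X_j)$.

**Third family.** Splitting by sign and using symmetry, assume that $g_j$ vanishes outside $\mathcal T_j=\{0<x\le r:p_j(x)<\tau\}$. Let $\beta_j>1/9$ solve $p_j(\beta_j)=e\tau$. For $x\ge\beta_j$, convexity and (F1) give
$$w_j'(x)\ge\frac{w_j(x)-w_j(0)}{x}\ge c,\qquad\mathbb P(X_j\ge x)\le\frac{p_j(x)}{w_j'(x)}\le Cp_j(x).\tag{6}$$
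We bound $\sum_{i,j}\mathbb E|g_ig_j|$. The pairs $j\sim i$ contribute at most $2\lambda\sum_j\gamma_j^2$. Assume from now on that $j\not\sim i$.

*Distant levels.* Let $t\in\mathcal T_i$. If the interval $\{x\in\mathcal T_j:w_j(x)>w_i(t)+3L\}$ is nonempty, apply Lemma 4 and (6) at its left endpoint. Given $X_i=t$, the probability that $X_j$ lies in this interval is at most $Crd^{-3}\le Cd^{-2}$.

By the Cauchy–Schwarz inequality, the event $w_j(X_j)>w_i(X_i)+3L$ contributes at most $C\gamma_i\gamma_j/d$. The same holds with $i$ and $j$ exchanged. The total over all pairs is at most $C\sum_j\gamma_j^2$.

*Comparable levels.* It remains to consider
$$E_{ij}=\{X_i\in\mathcal T_i,\ X_j\in\mathcal T_j,\ |w_i(X_i)-w_j(X_j)|\le3L\}.$$
Put $\Theta=d^{1/3}/L$ and $\omega_j=\max(w_j'(X_j),\Theta)$. We have $2|g_ig_j|\le g_i^2\omega_j/\omega_i+g_j^2\omega_i/\omega_j$ and $E_{ij}=E_{ji}$. It is therefore enough to prove that, for $t\in\mathcal T_i$,
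$$\frac{1}{\max(w_i'(t),\Theta)}\sum_{j\not\sim i}\mathbb E[\omega_j\mathbf 1_{E_{ij}}\mid X_i=t]\le C\lambda(d^{2/3}+r)L^2.\tag{7}$$
On $E_{ij}$ we use $\omega_j\le w_j'(X_j)+\Theta\,\mathbf 1_{\{w_j'(X_j)\le\Theta\}}$.

Consider the first term. The integral of $w_j'$ over the permitted values of $X_j$ is at most $6L$. Hence
$$\mathbb E[w_j'(X_j)\mathbf 1_{E_{ij}}\mid X_i=t]\le6L\,A_{ij}(t).$$
By Lemma 3 and (6), the $m$-th largest of the numbers $A_{ij}(t)$ is at most $a_0+C\lambda r\,w_i'(t)/m$. Their sum is at most $a_0d+C\lambda rL\,w_i'(t)$. So the first term contributes at most $CLd/\Theta+C\lambda rL^2$ to (7), as required.

The second term contributes at most $\mathbb E[N\mid X_i=t]$, where $N$ counts the $j$ for which $E_{ij}$ holds and $w_j'(X_j)\le\Theta$. For such $j$,
$$\Theta(X_j-\beta_j)\ge w_j(X_j)-w_j(\beta_j)\ge h:=\max(1,w_i(t)-4L).$$
Put $\ell=h/\Theta$, and define the 1-Lipschitz function
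$$\varphi(\mathbf x)=\Big(\sum_j\min\big((x_j-\beta_j)_+,\ell\big)^2\Big)^{1/2}.$$
Then $N\ell^2\le\varphi(\mathbf X)^2$, while (6) gives $(\mathbb E\varphi(\mathbf X))^2\le C\ell^2d\tau$. Since $1+w_i(t)\le CLh$, Lemma 2(ii) yields
$$\mathbb E[N\mid X_i=t]\le Cd\tau+C\kappa L^2\Theta^2\le C\kappa d^{2/3}.$$
As $\kappa\le C\lambda L$, this proves (7) and the proposition. ∎

## Appendix G. Proofs of Theorems 1 and 2

**Approximation.** Convolve a density satisfying (A1) with $\mathcal N(0,\varepsilon I)$, multiply by $e^{-\varepsilon|\mathbf x|^2}$, normalize and standardize. The resulting laws are regular. As $\varepsilon\to0$ they converge in total variation, and their covariances converge.

Hence Proposition 1(i), with $\kappa$ replaced by $C\lambda L$, and Proposition 2 both hold under (A1). By truncation, the latter holds for all square-integrable $g_j$ vanishing outside $[-r,r]$.

**Theorem 1.** By testing on linear combinations of the outputs, we may assume $n=1$. Let $r=D^{2/3}$. If $r>d$, the claim follows from $S_j\le1$.

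Otherwise split each $f_j$ according to whether $|X_j|\le r$. Proposition 2 applies to the inner parts. By (A3), $|\mathbf X|^2\le\lambda D^2$, so at most $\lambda D^2/r^2=\lambda D^{2/3}$ of the outer parts are nonzero at any point. The Cauchy–Schwarz inequality handles these. Altogether,
$$\mathbb V\Big[\sum_jf_j\Big]\le\Lambda\sum_j\Sigma_j,\qquad\Lambda=C\lambda D^{2/3}L^2.$$
Therefore $\sum_j\Sigma_j=\operatorname{Cov}(f,\sum_jf_j)\le(\Lambda\Sigma\sum_j\Sigma_j)^{1/2}$, which proves the theorem.

**Theorem 2.** The deduction of Proposition 1(ii) from (i) uses no regularity, so it gives the first assertion. Under (A4), we have $S_j\le B\|f_j\|_1/\sqrt{\operatorname{Tr}\Sigma}$. This bounds $\sum_jS_j^2$, and the Cauchy–Schwarz inequality then bounds $\sum_jS_j$. ∎

## Appendix H. Proof of Theorem 3

Write $\mathbb E_u$ for the mean over the subsets of size $k$. It suffices to prove that, whenever $|f|\le1$,
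$$\mathbb E_u\|f_u\|_1\le e^{C\sqrt L}\,k\sqrt{\lambda/d}.\tag{8}$$
Indeed, a model satisfying (A4) can be centered and scaled so that $|f|\le1$ and $\operatorname{Tr}\Sigma=B^{-2}$, and then $S_u\le B^2\|f_u\|_1$. The left side of (8) is continuous in total variation, so we may assume that $\mathbf X$ is regular. We may also assume that $d$ is large.

**Step 1: strongly log-concave inputs.** Suppose for this step that $\mathbf X$ is not necessarily standardized, that $\nabla^2U\succeq\sigma^{-2}I$, and that every input has standard deviation at least $\varsigma$. Put $K=\sigma/\varsigma\ge1$. We claim that
$$\mathbb E_u\|f_u\|_1\le CKk/\sqrt d.\tag{9}$$
We may assume $Kk\le\sqrt d/2$, since the left side is at most $2$.

Fix $v$ with $0<|v|<k$, and use the splitting $(\mathbf X_v,\mathbf X_{\sim v})$. In (1), take $\phi=1$ and $\alpha=\sigma^{-2}$, apply Jensen's inequality, and let $s\to0$. This gives
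$$\mathcal W_2^2(\mu_t,\mu_{t'})\le2\sigma^2\big(w(t')-w(t)-\nabla w(t)\cdot(t'-t)\big).$$
For independent $t,t'\sim p$, integration by parts shows that the right side has mean $2\sigma^2|v|$. By convexity of $\mathcal W_2^2$, the mean squared distance from $\mu_t$ to the law of $\mathbf X_{\sim v}$ is at most $2\sigma^2k$.

This squared distance dominates the sum of the squared differences of the coordinate standard deviations. So, on average over $t$, at most $8K^2k$ coordinates have standard deviation below $\varsigma/2$ under $\mu_t$. For $v=\emptyset$ there are none.

By (F2), the other coordinates, once standardized under $\mu_t$, have Poincaré constant at most $4K^2$. Apply Proposition 1(ii) to them and to the conditional expectation of $f$ given them. We obtain
$$\sum_{j\notin v}\|f_{v\cup\{j\}}-f_v\|_1\le CK\sqrt d+16K^2k\le C'K\sqrt d.$$
Reveal $k$ inputs in uniformly random order. At each stage at least $d/2$ inputs remain, so summing the increments proves (9).

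**Step 2: a noisy observation.** Return to standardized inputs. Let $\mathbf Y=\mathbf X+\sigma G$, where $G$ is an independent standard Gaussian vector and $\sigma^2=\kappa L$.

We first recall the contraction estimate of [19]. For scalar $h$, the function $H(\mathbf x)=\mathbb Eh(\mathbf x+\sigma G)$ satisfies $|\nabla H(\mathbf x)|^2\le\sigma^{-2}\mathbb V[h(\mathbf x+\sigma G)]$. Hence
$$\mathbb V[H(\mathbf X)]\le\kappa\sigma^{-2}\big(\mathbb V[h(\mathbf Y)]-\mathbb V[H(\mathbf X)]\big),$$
so $\mathbb V[H(\mathbf X)]\le\mathbb V[h(\mathbf Y)]/2$. By adjointness, $\mathbb V[\mathbb E[g(\mathbf X)\mid\mathbf Y]]\le\mathbb V[g(\mathbf X)]/2$. Thus the Markov operator $Pg=\mathbb E[\mathbb E[g\mid\mathbf Y]\mid\mathbf X]$ has norm at most $1/2$ on centered functions in $L^2$.

Given $\mathbf Y$, the law of $\mathbf X$ is regular, with Hessian at least $\sigma^{-2}I$. We need a lower bound on its coordinate variances. Let $\ell_j(\mathbf y)=\log\mathbb V[X_j\mid\mathbf Y=\mathbf y]$, and let $\mathbf m$ be the conditional mean. Then
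$$\nabla e^{\ell_j(\mathbf y)}=\sigma^{-2}\,\mathbb E[(X_j-m_j)^2(\mathbf X-\mathbf m)\mid\mathbf Y=\mathbf y].$$
The fourth-moment bound implied by (F1), together with (F2), shows that $\ell_j$ is $(C/\sigma)$-Lipschitz. Gaussian concentration in $G$ and (F4) in $\mathbf X$ give
$$\mathbb P\big(|\ell_j(\mathbf Y)-\mathbb E\ell_j(\mathbf Y)|>x\big)\le2e^{-cx^2}+Ce^{-cx\sqrt L}.$$
This is at most $d^{-2}$ for $x=C\sqrt L$ with $C$ large.

Moreover, $\mathbb Ee^{\ell_j}\ge1/2$ by the contraction estimate, and $\mathbb Ee^{2\ell_j}\le\mathbb EX_j^4\le C$. The Paley–Zygmund inequality gives $\mathbb P(e^{\ell_j}\ge1/4)\ge c$, so $\mathbb E\ell_j\ge-C\sqrt L$. Therefore, with probability at least $1-1/d$, all the conditional standard deviations are at least $\varsigma=e^{-C\sqrt L}$.

**Step 3: iteration.** By the tower property,
$$\|\mathbb E[f-Pf\mid\mathbf X_u]\|_1\le\|\mathbb E[f\mid\mathbf Y,\mathbf X_u]-\mathbb E[f\mid\mathbf Y]\|_1.$$
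Apply (9) conditionally on $\mathbf Y$. The mean over $u$ of the right side is at most $C\sigma k/(\varsigma\sqrt d)+2/d$. The same bound holds with $P^if$ in place of $f$, because $|P^if|\le1$.

Sum over $0\le i<m=\lceil\log_2d\rceil$, and use $\|P^mf-\mathbb Ef\|_2\le1/d$. Since $\sigma\le C\sqrt\lambda\,L$, this proves (8). ∎

## References

[1] I. M. Sobol', Sensitivity analysis for non-linear mathematical models, Math. Model. Comput. Exp. 1 (1993).

[2] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliab. Eng. Syst. Saf. 96 (2011).

[3] S. Kucherenko, S. Tarantola, P. Annoni, Estimation of global sensitivity indices for models with dependent variables, Comput. Phys. Commun. 183 (2012).

[4] S. Kucherenko, O. Klymenko, N. Shah, Sobol' indices for problems defined in non-rectangular domains, Reliab. Eng. Syst. Saf. 167 (2017).

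[5] M. Lamboni, S. Kucherenko, Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables, Reliab. Eng. Syst. Saf. 212 (2021).

[6] M. Lamboni, On dependency models and dependent generalized sensitivity indices, arXiv:2104.12938.

[7] Z. Guo, C.-H. Zhang, Extreme eigenvalues of nonlinear correlation matrices with applications to additive models, arXiv:1904.12897.

[8] E. Carlen, E. Lieb, M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, J. Geom. Anal. 14 (2004).

[9] P. Caputo, J. Salez, Entropy factorization via curvature, arXiv:2407.13457.

[10] F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.

[11] M. Arnese, D. Lacker, Approximate independence of typical marginals of high-dimensional probability measures, arXiv:2611.07460.

[12] Y. Kook, S. Vempala, Spectral gaps of hit-and-run and coordinate hit-and-run, arXiv:2608.16878.

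[13] R. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997).

[14] F. Barthe, B. Klartag, Spectral gaps, symmetries and log-concave perturbations, Bull. Hellenic Math. Soc. 64 (2020).

[15] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inven. Anal. (2023).

[16] B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).

[17] R. Eldan, B. Klartag, Dimensionality and the stability of the Brunn–Minkowski inequality, Ann. Sc. Norm. Super. Pisa Cl. Sci. 13 (2014).

[18] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

[19] B. Klartag, O. Ordentlich, The strong data processing inequality under the heat flow, IEEE Trans. Inform. Theory 71 (2025).

[20] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).

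[21] M. Fradelizi, Sections of convex bodies through their centroid, Arch. Math. 69 (1997).

[22] H. J. Brascamp, E. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[23] M. Gromov, V. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. 105 (1983).

[24] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018).

[25] C. Villani, Topics in Optimal Transportation, American Mathematical Society, 2003.

[26] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, Discrete Comput. Geom. 13 (1995).
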